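\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\Fc{\mathcal{F}}
\def\Xc{\mathcal{X}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\proof{\noindent\textbf{Proof.} }
\def\qed{\hfill$\square$\medskip}

\title{Current utility on the wealth under a random Sharpe ratio: an example of loss of smoothing and a sharp logarithmic modulus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federico, Gassiat and Gozzi proved that, in a market with deterministic coefficients, the value function has two more derivatives in the wealth than the current utility, locally uniformly in time. We construct a complete one-stock market, whose Sharpe ratio is a smooth function of time and price lying between two positive constants, in which no such locally uniform gain holds, however small. In the same market a concave current utility with one kink produces, for an open set of dates and prices, a marginal value whose modulus of continuity is of exact order $1/\log(1/h)$. The value function is then not a classical solution of the HJB equation, although it is $C^\infty$ in the wealth when the current utility is removed. The example is extremal: without consumption, for concave utilities of sublinear power growth and an unbounded terminal utility with infinite slope at zero, this modulus holds in every complete one-stock Brownian market whose Sharpe ratio is bounded and bounded away from zero.
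\end{abstract}

\tableofcontents

\section{Introduction}

Our subject is the regularity of the value function in portfolio problems where the agent draws utility from the wealth at all dates, and not only at the horizon. We ask how much of the known theory survives when the Sharpe ratio of the stock is random.

With deterministic coefficients the value function $V$ is smoother than the data. Bian, Miao and Zheng \cite{BMZ} obtained a classical solution of the Hamilton-Jacobi-Bellman (HJB) equation from a nonsmooth concave utility of terminal wealth. Federico, Gassiat and Gozzi \cite{FGG} added a current utility $U_1$ depending on the wealth. They showed that, if $U_1$ is of class $C^{k+\delta}$ with $k\ge2$, then $V$ is of class $C^{k+2+\delta}$ in the wealth, locally uniformly in time. Their proof uses a semilinear dual equation, which is nondegenerate because the Sharpe ratio does not vanish. Later work in this direction includes \cite{TZ}, with a borrowing constraint, and \cite{HIPV}, with switching preferences; both have constant coefficients.

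For random coefficients, the duality theory of the problem is due to Bouchard and Pham \cite{BP}. Higher regularity in general markets has been studied for smooth utilities of terminal wealth, with positive results and counterexamples, by Kramkov and S\^\i rbu \cite{KS} and by Mostovyi, S\^\i rbu and Zariphopoulou \cite{MSZ}. There the question is whether $V$ inherits the regularity of the utility. We do not know of work deciding whether a current utility on the wealth is still smoothed when the Sharpe ratio is random and bounded away from zero.

We show that the smoothing can fail, and we find the exact amount of regularity that always remains. There is no consumption in what follows, and utilities are concave and nondecreasing, with growth of order $x^p$ for some $p<1$. The first two results concern a single complete market, with constant volatility and with a Sharpe ratio that is a smooth function of time and price, bounded and bounded away from zero.
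\begin{itemize}
\item For all $k\ge2$ and $\delta\in(0,1]$ there are utilities satisfying the assumptions of \cite{FGG}, with $U_1$ of class $C^{k+\delta}$, for which no H\"older norm of $V$ of order greater than $k+\delta$ in the wealth is locally bounded in time (Theorem \ref{th:nogain}).
\item For $U_1(t,x)=(1-t)_+\min(x,1)$ and a square root terminal utility, the increment of $V_x$ between $1-h$ and $1$ has exact order $1/\log(1/h)$, at every point of an open set of dates and prices. An agent with wealth $1$ holds no stock there (Theorem \ref{th:kink}).
\item Nothing worse can happen if the terminal utility is unbounded and has infinite slope at zero. In every complete one-stock Brownian market, Markovian or not, whose Sharpe ratio is bounded and bounded away from zero, $V_x$ exists and has local modulus of continuity $C/\log(1/h)$. Neither utility needs to be differentiable or strictly concave (Theorem \ref{th:log}).
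\end{itemize}
The singularity in the examples needs both the random Sharpe ratio and the current utility; it disappears when either is removed (Proposition \ref{pr:role}).

\medskip
We proceed in four steps.

\emph{Step 1}: We write the optimality conditions as inequalities that hold along almost every path.

\emph{Step 2}: To bound an increment of $V_x$ it then suffices to find one favourable set of paths. We build a set of probability at least $e^{-C/\eps}$ on which the kinks of the utilities contribute at most $C\eps$. This gives the logarithmic modulus.

\emph{Step 3}: We construct a market in which the hedging demand, in the sense of Merton \cite{M}, cancels the myopic demand up to an exponentially small error in part of the state space. There the wealth hardly moves, so the current utility is not averaged.

\emph{Step 4}: An explicit barrier shows that a kink makes the cancellation exact, and that the modulus of Step 2 is attained.

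\medskip
Section \ref{sec:model} fixes the model. Steps 1 and 2 occupy Sections \ref{sec:foc} and \ref{sec:log}, and Steps 3 and 4 occupy Section \ref{sec:ex}. Section \ref{sec:app} applies the results to random horizons.

\section{Model and optimal control problem}\label{sec:model}

Let $B$ be a Brownian motion on $(\Omega,\Fc,\P)$, let $(\Fc_t)$ be its augmented filtration, and fix $T>0$. The interest rate is zero and the stock follows
$$
dS_t=S_t\,d\xi_t,\qquad d\xi_t=\theta_t\,dt+dB_t,
$$
where the Sharpe ratio $\theta$ is predictable and bounded. Any other nonvanishing volatility, with the same Sharpe ratio, gives the same wealth processes. Set
$$
L_t=\exp\Big(\int_0^t\theta_s\,d\xi_s-\frac12\int_0^t\theta_s^2\,ds\Big),\qquad d\Q=L_T^{-1}d\P .
$$
\emph{The symbol $\E$ always denotes expectation under $\Q$.} Under $\Q$ the process $\xi$ is a Brownian motion, and every local martingale is a stochastic integral with respect to it. Hence the set $\Xc(x)$ of nonnegative wealth processes $X=x+\int\pi\,d\xi$ is the set of nonnegative $\Q$-local martingales starting from $x$. They are continuous supermartingales. The value function is $V(x)=\sup_{X\in\Xc(x)}J(X)$, where
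\begin{align*}
J(X)&=\E^{\P}\Big[\int_0^TU_1(s,X_s)\,ds+U_2(X_T)\Big]\\
&=\E\Big[\int_0^TL_sU_1(s,X_s)\,ds+L_TU_2(X_T)\Big].
\end{align*}

\begin{Assumption}\label{as:m}
There are constants with $0<\theta_0\le|\theta|\le\theta_1$.
\end{Assumption}

\begin{Assumption}\label{as:u}
The function $U_1$ is Borel. The functions $U_1(t,\cdot)$ and $U_2$ are continuous, concave and nondecreasing on $[0,\infty)$ and vanish at $0$. Moreover $U_2(\infty)=\infty$, and $U_1(t,x)+U_2(x)\le K(1+x^p)$ for some $K>0$ and $p\in(0,1)$.
\end{Assumption}

Assumption \ref{as:u} is in force throughout. We write $\partial^+$ and $\partial^-$ for right and left derivatives in the wealth. For $x>0$, concavity gives
\begin{equation}\label{slope}
\partial^+U_2(x)>0,\qquad \partial^-U_1(t,x)+\partial^-U_2(x)\le K(1+x^p)/x.
\end{equation}
For $\gamma=k+\delta$, with $k$ an integer and $\delta\in(0,1]$, $C^\gamma$ is the space of functions whose $k$-th derivative is $\delta$-H\"older. The space $C_b^\infty$ consists of the smooth functions that are bounded together with each of their derivatives.

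When $\theta_s=\vartheta(s,\xi_s)$ with $\vartheta\in C_b^\infty$, we write $V(t,x,z)$ for the value of the problem on $[t,T]$ with $X_t=x$, $\xi_t=z$ and $L_t=1$. Since we may take $\xi_s=\log S_s+s/2$, the Sharpe ratio is then a function of time and price.

\begin{Remark}\rm
\textbf{(i)} Assumption \ref{as:u} is the case without consumption of \cite[Assumption 2.2]{FGG}, with the smoothness of $U_1$ removed.

\textbf{(ii)} In the Markovian case the HJB equation and the candidate portfolio are, formally,
\begin{equation}\label{HJB}
V_t+\tfrac12V_{zz}+\vartheta V_z-\frac{(\vartheta V_x+V_{xz})^2}{2V_{xx}}+U_1=0,
\qquad \pi=-\frac{\vartheta V_x+V_{xz}}{V_{xx}}.
\end{equation}
The equation for the Legendre transform $W(t,y,z)$ is still semilinear, and $W_{yy}$ still has the positive coefficient $\frac12\vartheta^2y^2$. Its diffusion matrix in $(y,z)$, however, has rank one. The proofs below do not use \eqref{HJB}.
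\end{Remark}

\section{Optimal wealth and first order conditions}\label{sec:foc}

The results of this section are versions, for nonsmooth utilities in a complete market, of facts belonging to the duality theory of \cite{BP}. The compactness argument is that of F\"ollmer and Kramkov \cite{FK}.

\begin{Proposition}\label{pr:ex}
The function $V$ is concave and nondecreasing, and $0\le V(x)\le C(1+x^p)$. If $0<x\le\bar x$, there are optimal processes $X\in\Xc(x)$ and $\bar X\in\Xc(\bar x)$ with $X\le\bar X$.
\end{Proposition}

\proof Concavity and monotonicity are clear. For $1<q<1/p$ and $X\in\Xc(x)$, H\"older's inequality gives $\E[(L_sX_s^p)^q]\le Cx^{pq}$. This proves the bound on $V$, and shows that the integrands in $J$ are uniformly integrable over $\Xc(x)$.

By Koml\'os' theorem and concavity, there is a maximizing sequence converging $\Q\otimes(ds+\delta_T)$-a.e.\ to some $X^\infty$. The times at which it converges a.s.\ form a set of full measure containing $0$ and $T$. On this set $X^\infty$ is a supermartingale, by Fatou's lemma. Its right-continuous regularization $\widehat X$ satisfies $\widehat X_0\le x$, and agrees a.s.\ with $X^\infty$ at $T$ and at all but countably many of these times. Thus $J(\widehat X)=V(x)$. Adding to $x$ the local martingale part of the Doob-Meyer decomposition of $\widehat X$, we get an element of $\Xc(x)$ which dominates $\widehat X$ and is therefore optimal.

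Given optimizers $X$ and $\bar X$, exchange their continuations at the first time they meet. The sum of the two payoffs is unchanged, so both new processes are optimal. The one starting from $\bar x$ dominates $X$. \qed

\begin{Proposition}\label{pr:foc}
Suppose that $\partial^+U_2(0)=\infty$. Let $x>0$, let $X\in\Xc(x)$ be optimal and let $y\in[\partial^+V(x),\partial^-V(x)]$. Then $X>0$ and, almost surely,
\begin{align}
\int_0^TL_s\,\partial^+U_1(s,X_s)\,ds+L_T\,\partial^+U_2(X_T)&\le y,\label{foc+}\\
\int_0^TL_s\,\partial^-U_1(s,X_s)\,ds+L_T\,\partial^-U_2(X_T)&\ge y.\label{foc-}
\end{align}
Moreover, every local martingale $D$ with $0\le D\le X$ satisfies
\begin{equation}\label{focD}
yD_0\le\E\Big[\int_0^TL_s\,\partial^-U_1(s,X_s)D_s\,ds+L_T\,\partial^-U_2(X_T)D_T\Big].
\end{equation}
\end{Proposition}

\proof Let $E\in\Fc_T$ and $D_s=\Q(E\,|\,\Fc_s)$. Then $J(X+\eps D)-J(X)\le\eps y\,\Q(E)$. Divide by $\eps$ and let $\eps\downarrow0$. By monotone convergence and Tonelli's theorem, the integral over $E$ of the left side of \eqref{foc+} is at most $y\,\Q(E)$. This proves \eqref{foc+}. In particular $X_T>0$, and so $X>0$.

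If $0\le D\le X$ and $\eps\le1$, then $J(X)-J(X-\eps D)\ge\eps yD_0$. The difference quotients are dominated by the integrands of $J(X)$, so \eqref{focD} follows. The choice $D_s=\E[X_T\one_E\,|\,\Fc_s]$, for arbitrary $E\in\Fc_T$, gives \eqref{foc-}. \qed

\section{A logarithmic modulus for the marginal value}\label{sec:log}

Assumption \ref{as:m} holds in this section.

\subsection{Two estimates for It\^o processes}

The first estimate is a one-dimensional form of Krylov's inequality \cite[Ch.\,2]{K}. The second uses a barrier of the kind introduced by Krylov and Safonov \cite{KrS}. We include the short proofs.

\begin{Proposition}\label{pr:kr}
Let $X=x+\int\pi\,d\xi\in\Xc(x)$. Let $g\ge0$ be Borel on $[0,T]\times\R$ and lower semicontinuous in its second variable. Then
$$
\E\int_0^T|\pi_s|\,g(s,X_s)\,ds\le\sqrt x\,\|g\|_{L^2([0,T]\times\R)}.
$$
\end{Proposition}

\proof Let $\varphi_\nu$ be the centred Gaussian density of variance $\nu$, and let $(\tilde X,\tilde\pi)$ be an independent copy of $(X,\pi)$. The function $|\cdot|*\varphi_{2\nu}$ is $1$-Lipschitz and has second derivative $2\varphi_{2\nu}$. Applying It\^o's formula to it along $X-\tilde X$ and localizing, we get
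$$
\E\int_0^T\varphi_{2\nu}(X_s-\tilde X_s)(\pi_s^2+\tilde\pi_s^2)\,ds\le2x.
$$
Hence $j(s,u)=\E[|\pi_s|\varphi_\nu(X_s-u)]$ satisfies
$$
\|j\|_{L^2}^2=\E\int_0^T|\pi_s\tilde\pi_s|\,\varphi_{2\nu}(X_s-\tilde X_s)\,ds\le x.
$$
By the Cauchy-Schwarz inequality, $\E\int_0^T|\pi_s|(g(s,\cdot)*\varphi_\nu)(X_s)\,ds\le\sqrt x\|g\|_{L^2}$. Let $\nu\downarrow0$ and use Fatou's lemma. \qed

\begin{Proposition}\label{pr:tube}
Let $0<\eps\le\min(1,T)$ and $T'=T-\eps$. Let $a$ be $\Fc_{T'}$-measurable with $|a|\le a_0$. Conditionally on $\Fc_{T'}$, the event
$$
\big\{\,|\log(L_s/L_{T'})-a(s-T')/\eps|\le\eps\ \text{ for all }s\in[T',T]\,\big\}
$$
has $\Q$-probability at least $e^{-C/\eps}$, where $C$ depends only on $a_0,\theta_0,\theta_1$.
\end{Proposition}

\proof Let $\eps Z_s$ be the expression inside the absolute value. Then $dZ=\eps^{-1}\theta\,d\xi+\eps^{-2}\beta\,ds$ with $|\beta|\le a_0+\theta_1^2$. Put $u=1-Z^2$. While $|Z|\le1$, the drift of $u^2$ is
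$$
\eps^{-2}\big[\theta^2(4-6u)-4\beta Zu\big]\ \ge\ \eps^{-2}(4\theta_0^2-C'u)\ \ge\ -C\eps^{-2}u^2 .
$$
So $e^{C(s-T')/\eps^2}u_s^2$, stopped when $|Z|$ reaches $1$, is a bounded submartingale starting from $1$. Its final value is at most $e^{C/\eps}$ and vanishes outside the event. \qed

\subsection{Regularity of $V$}

\begin{Theorem}\label{th:log}
Let Assumptions \ref{as:m} and \ref{as:u} hold, and let $\partial^+U_2(0)=\infty$. Then $V$ is differentiable on $(0,\infty)$, and for every compact interval $I\subset(0,\infty)$,
$$
|V'(x)-V'(\bar x)|\le\frac{C}{\log(1/|x-\bar x|)},\qquad x,\bar x\in I,\quad 0<|x-\bar x|\le\tfrac12 .
$$
The constant depends only on $I,\theta_0,\theta_1,K,p,U_2$ and on positive lower and upper bounds for $T$.
\end{Theorem}

\proof All constants below are positive and depend only on the listed data; $c$ and $C$ may change from line to line. Take $x\le\bar x$ in $I$ and set
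$$
h=\bar x-x,\qquad y=\partial^-V(x),\qquad\bar y=\partial^+V(\bar x),
$$
so that $0\le\bar y\le y\le V(x)/x\le C$. We shall find $C_0,C_2,\eps_0$ such that, for $\eps\le\eps_0$,
\begin{equation}\label{goal}
y-\bar y\ge C_0\eps\quad\Longrightarrow\quad h\ge e^{-C_2/\eps}.
\end{equation}
The case $h=0$ then gives differentiability. The choice $\eps=2C_2/\log(1/h)$ gives the estimate for small $h$, and the other values of $h$ are covered by $y\le C$.

Let $X=x+\int\pi\,d\xi\le\bar X$ be the optimizers of Proposition \ref{pr:ex}. Put $T'=T-\eps$ and
$$
A_t=y-\int_0^tL_s\,\partial^-U_1(s,X_s)\,ds,\qquad
\bar A_t=\bar y-\int_0^tL_s\,\partial^+U_1(s,\bar X_s)\,ds.
$$
Both processes are nonincreasing, and Proposition \ref{pr:foc} gives
\begin{equation}\label{end}
L_T\,\partial^+U_2(\bar X_T)\le\bar A_T,\qquad A_T\le L_T\,\partial^-U_2(X_T).
\end{equation}

\smallskip
\textbf{1.} \emph{The wealth follows $L$.} Let $\Gamma=4e^{\theta_1^2T}$. By Markov's inequality, the events $\{L_T\ge L_t/\Gamma\}$ and $\{X_T\le2X_t\}$ have conditional probabilities at least $3/4$ and $1/2$ given $\Fc_t$. Their intersection thus has positive conditional probability, and on it \eqref{foc+} gives $L_t\,\partial^+U_2(2X_t)\le\Gamma y$. This inequality is $\Fc_t$-measurable, so it holds a.s. The same argument applies to $\bar X$, using \eqref{end} and $\bar A_T\le\bar A_t$. By continuity of the paths we have, a.s.\ for all $t$,
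\begin{equation}\label{track0}
L_t\,\partial^+U_2(3X_t)\le\Gamma y,\qquad L_t\,\partial^+U_2(3\bar X_t)\le\Gamma\bar A_t .
\end{equation}
Since $\partial^+U_2$ is positive and tends to infinity at $0$, for each $R>0$ there are $c_R,C_R>0$ such that
\begin{equation}\label{track}
X_t\le R\ \Longrightarrow\ L_t\le C_R,\qquad\quad L_t\ge1/R\ \Longrightarrow\ X_t\ge c_R .
\end{equation}

\smallskip
\textbf{2.} \emph{Paths on which the wealth keeps moving.} Let $N_0=1$ and $dN=-\theta N\,d\xi$, so that $L_tN_t=\exp(-\int_0^t\theta_s^2ds)$. Consider the positive local martingale $\Lambda=X+N$, and let $R=2(1+\max I)$. On a possibly enlarged space, $\Lambda_t=\Lambda_0+\beta_{\langle\Lambda\rangle_t}$ for a Brownian motion $\beta$.

With probability at least $e^{-C_1/\eps}$, the process $\beta$ leaves $(-R/2,R/2)$ through the lower endpoint before time $\eps$. Since $\Lambda>0$ and $\Lambda_0\le R/2$, on this event $\langle\Lambda\rangle_T$ is smaller than the exit time. Hence
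$$
E_1=\Big\{\langle\Lambda\rangle_{T'}\le\eps,\ \max_{[0,T']}\Lambda\le R\Big\}\qquad\text{satisfies}\qquad\Q(E_1)\ge e^{-C_1/\eps}.
$$
On $E_1$, for $t\le T'$, we have $X_t\le R$ and $N_t\le R$. By \eqref{track} it follows that
$$
c\le L_t\le C,\qquad N_t\ge c,\qquad X_t\ge c_1 .
$$
The integrand $\lambda=\pi-\theta N$ of $\Lambda$ therefore satisfies $|\pi|+|\lambda|\ge c$ there, and so
\begin{equation}\label{move}
1\le C(|\pi_t|+\lambda_t^2)\qquad\text{on }E_1,\text{ for }t\le T'.
\end{equation}

\smallskip
\textbf{3.} \emph{The contribution of $U_1$.} Put $\omega=e^{-4C_1/\eps}$, and take $\eps_0$ so small that $\omega\le c_1/8$. In proving \eqref{goal} we may assume that $h\le e^{-6C_1/\eps}$. Let $\mu_s$ be the nonnegative measure $-\partial_x^2U_1(s,\cdot)$ on $(0,\infty)$, and set
$$
g(s,u)=\one_{\{u>c_1/2\}}\ \mu_s\big((u-2\omega,u+2\omega)\big).
$$
This function is lower semicontinuous in $u$. By \eqref{slope}, $g\le C$ and $\int g(s,u)\,du\le C\omega$, so $\|g\|_{L^2}\le C\sqrt\omega$. Proposition \ref{pr:kr} and the maximal inequality for the nonnegative local martingale $\bar X-X$ give
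\begin{align*}
\Q\Big(\int_0^{T'}|\pi_s|g(s,X_s)\,ds>\eps\Big)&\le C\eps^{-1}e^{-2C_1/\eps},\\
\Q\Big(\max_{[0,T']}(\bar X-X)>\omega\Big)&\le e^{-2C_1/\eps}.
\end{align*}
Remove these two events from $E_1$. If $\eps_0$ is small, the remaining event $E_2\in\Fc_{T'}$ has probability at least $\frac12e^{-C_1/\eps}$. On $E_2$, by \eqref{move},
$$
\int_0^{T'}L_s\,\mu_s([X_s,\bar X_s])\,ds\le C\int_0^{T'}g(s,X_s)(|\pi_s|+\lambda_s^2)\,ds\le C\eps.
$$
Suppose now that $y-\bar y\ge C_0\eps$. Then
\begin{equation}\label{gap}
A_{T'}-\bar A_{T'}\ge(C_0-C)\eps\qquad\text{on }E_2 .
\end{equation}
We take $C_0$ large enough for this to be positive. The constants $c,C$ below do not depend on $C_0$.

\smallskip
\textbf{4.} \emph{The contribution of $U_2$.} By the pigeonhole principle there is $u\in[1,2]$ with
$$
\partial^+U_2(u)-q\le\eps\,\partial^+U_2(1),\qquad\text{where }q=\partial^+U_2(u+\eps)\in[c,C].
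$$
Let $A^*=\frac12(A_{T'}+\bar A_{T'})$. On $E_2$ we have $c\le\bar A_{T'}\le A^*\le y$, by \eqref{track0} and \eqref{gap}. We may thus apply Proposition \ref{pr:tube} with $a=\log(A^*/(qL_{T'}))$ on $E_2$ and $a=0$ elsewhere. This gives an event $E_3\subset E_2$, with $\Q(E_3)\ge e^{-C/\eps}$, on which $|qL_T-A^*|\le C\eps$ and $c\le L\le C$ throughout $[T',T]$. By \eqref{track} and \eqref{slope}, also $A_T\ge A_{T'}-C\eps$ on $E_3$.

If $C_0$ is large enough, \eqref{end} and \eqref{gap} now yield, on $E_3$,
\begin{align*}
L_T\,\partial^+U_2(\bar X_T)&\le\bar A_{T'}<L_T\,\partial^+U_2(u+\eps),\\
L_T\,\partial^-U_2(X_T)&\ge A_{T'}-C\eps>L_T\,\partial^+U_2(u).
\end{align*}
Hence $\bar X_T\ge u+\eps$ and $X_T\le u$ on $E_3$. Therefore $h\ge\E[\bar X_T-X_T]\ge\eps e^{-C/\eps}$, which proves \eqref{goal}. \qed

\section{A market in which the smoothing is lost}\label{sec:ex}

In this section $T=3$. For $\gamma\ge1$ we use the utilities
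\begin{equation}\label{util}
U_1(t,x)=(1-t)_+\big[1-(1-x)_+^\gamma\big],\qquad U_2(x)=2\sqrt x .
\end{equation}
They satisfy Assumption \ref{as:u}. If $\gamma=k+\delta$ with $k\ge2$ and $\delta\in(0,1]$, they also satisfy \cite[Assumption 2.2]{FGG} with these exponents. In that case, for a positive constant Sharpe ratio, \cite[Proposition 5.1 and Corollary 5.5]{FGG} show that $V$ is locally of class $C^{\gamma+2}$ in $x>0$, locally uniformly in $t\in[0,3)$.

\subsection{Construction of the market}

We first prescribe the optimal portfolio of the agent with $U_1=0$, and then recover the Sharpe ratio from it. Reading the market off from a portfolio is a familiar idea in equilibrium theory; see He and Leland \cite{HL}.

For $w\in C_b^\infty([0,T]\times\R)$, let $f$ be the bounded solution of the linear problem
\begin{equation}\label{feq}
f_t+\tfrac12f_{zz}+wf_z-\tfrac12w^2f=0,\qquad f(T,\cdot)=1 .
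\end{equation}
By the Feynman-Kac formula, $f\in C_b^\infty$ and $0<\inf f\le f\le1$. Define
\begin{equation}\label{theta}
\vartheta=w+f_z/f\in C_b^\infty .
\end{equation}

\begin{Proposition}\label{pr:inv}
Consider the market \eqref{theta} started at $(t,z)$. Let $M$ solve $dM_s=2w(s,\xi_s)M_s\,d\xi_s$ with a constant $M_t>0$, and put $\ell_s=\sqrt{M_s}\,f(s,\xi_s)$. Then $L_s=\ell_s/\ell_t$ and $\ell_T=\sqrt{M_T}$.
\end{Proposition}

\proof We have $d\sqrt M=\sqrt M(w\,d\xi-\frac12w^2ds)$. It\^o's formula and \eqref{feq} give $d\ell=\vartheta\ell\,d\xi$. \qed

For $t<1$ and $\tau=1-t$, it follows that $v(x):=\ell_t\,(V(t,x,z)-\tau^2/2)$ satisfies
\begin{equation}\label{v}
v(x)=\sup_{X\in\Xc(x)}\E\Big[2\sqrt{M_TX_T}-\int_t^1(1-s)\,\ell_s\,(1-X_s)_+^\gamma\,ds\Big].
\end{equation}
By the Cauchy-Schwarz inequality,
\begin{equation}\label{CS}
\E\sqrt{M_TX_T}\le\sqrt{M_tx},\qquad\text{with equality for }X=xM/M_t .
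\end{equation}
Thus $2w$ is the optimal proportion of stock when $U_1=0$. We want it to be almost zero in some region, while $\vartheta$ stays away from zero.

Fix a smooth $\zeta:\R\to[0,1]$ which vanishes on $[-4,4]$ and equals $1$ outside $(-5,5)$. Let $(P_s)$ be the Brownian semigroup, and set
$$
m(t,z)=1-\eta\,(P_{1-t}\zeta)(z),\qquad 0\le t\le1 .
$$

\begin{Proposition}\label{pr:market}
There exist $\eta,\tau_1\in(0,\frac12]$ and $w\in C_b^\infty$ such that:
\begin{enumerate}
\item $\inf\vartheta>0$, and $\vartheta=1$ on $[2,3]\times\R$;
\item $2w=m_z/m$ on $[1-\tau_1,1]\times[-5,5]$.
\end{enumerate}
\end{Proposition}

\proof Let $\alpha$ be smooth, positive on $[0,2)$ and zero on $[2,3]$. Put
$$
w^0(t,z)=1+\alpha(t)(1-\tanh z),
$$
and let $f^0$ solve \eqref{feq} for $w^0$. The function $\phi=f^0_z$ vanishes at $T$ and satisfies
$$
\phi_t+\tfrac12\phi_{zz}+w^0\phi_z+\big(w^0_z-\tfrac12(w^0)^2\big)\phi=w^0w^0_zf^0 .
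$$
The right side is nonpositive, and negative for $t<2$. By the Feynman-Kac formula $f^0_z\ge0$, with strict inequality for $t<2$. Choose $\lambda\in(0,\frac14]$ such that $f^0_z/f^0\ge4\lambda$ on $[0,\frac32]\times[-6,6]$.

Extend $P_{1-t}\zeta$ to a $C_b^\infty$ function on $[0,3]\times\R$, which is possible by \cite{S}. Fix $\eta\le\frac12$ so small that the resulting extension of $m$ satisfies $m\ge\frac12$ and $|m_z/(2m)|\le\lambda$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[1-\tau_1,1]\times[-5,5]$ and supported in $[1-2\tau_1,1+\tau_1]\times[-6,6]$. Set
$$
w=(1-\chi)\,w^0+\chi\,\frac{m_z}{2m}.
$$
Claim 2 holds. For $t\ge2$ we have $w=1$ and $f_z=0$, so $\vartheta=1$.

The function $w$ is bounded uniformly in $\tau_1$. The difference $f-f^0$ solves the equation in \eqref{feq} with zero terminal value and with a source term. This source is bounded uniformly in $\tau_1$ and vanishes outside a time interval of length $3\tau_1$. Let $e(t)$ be the sum of the supremum norms of $(f-f^0)(t,\cdot)$ and of its $z$-derivative. Duhamel's formula and the bound $\|\partial_zP_sg\|_\infty\le s^{-1/2}\|g\|_\infty$ give
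$$
e(t)\le C\sqrt{\tau_1}+C\int_t^T(s-t)^{-1/2}e(s)\,ds,
$$
with $C$ independent of $\tau_1$. Iterating once and using Gronwall's lemma, we get $e\le C'\sqrt{\tau_1}$.

Fix $\tau_1$ so small that $|f_z/f-f^0_z/f^0|\le\lambda$ everywhere. Then $\vartheta\ge-\lambda+4\lambda-\lambda=2\lambda$ on the support of $\chi$, and $\vartheta\ge1-\lambda$ outside it. \qed

We fix this market, which satisfies Assumption \ref{as:m}. For $t\in[1-\tau_1,1)$ and $|z|\le1$ we choose $M_t=m(t,z)$, and we denote by $\rho_j$ the exit time of $\xi$ from $(-j,j)$. The process $m(s,\xi_s)$ is a martingale. By claim 2, with $\kappa=\inf f/\sqrt2$,
\begin{equation}\label{box}
M_s=m(s,\xi_s)\le1\quad\text{and}\quad\kappa\le\ell_s\le1\qquad\text{for }t\le s\le\rho_5\wedge1 .
\end{equation}

\subsection{No gain of derivatives}

\begin{Theorem}\label{th:nogain}
Consider the market of Proposition \ref{pr:market} and the utilities \eqref{util}. Let $\gamma'>\gamma\ge1$, and let $I\subset(0,\infty)$ be a compact interval containing $1$ in its interior. There is $c>0$ such that, for all small $\tau>0$,
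$$
\|V(1-\tau,\cdot,0)\|_{C^{\gamma'}(I)}\ge e^{c/\tau},
$$
where the norm may be infinite. In particular this norm is not locally bounded on the time interval $[0,3)$.
\end{Theorem}

\proof Take $t=1-\tau$ and $z=0$, and put $\Psi(x)=2\sqrt{M_tx}-v(x)$. By \eqref{CS}, $\Psi\ge0$. The Gaussian tail bound gives
\begin{equation}\label{tail}
\Q(\rho_5\le1)+1-m(t,0)\le4e^{-8/\tau}\le e^{-1/\tau}.
\end{equation}

For $x\ge1$, use $X=xM/M_t\ge M$ in \eqref{v}. Since $\ell_s\le1$ whenever $M_s\le1$,
$$
\ell_s(1-X_s)_+^\gamma\le(1-M_s)_+\le\one_{\{\rho_5\le1\}}+1-m(s,\xi_s).
$$
Taking expectations, we obtain
\begin{equation}\label{above}
0\le\Psi(x)\le e^{-1/\tau},\qquad x\ge1 .
\end{equation}

For $X\in\Xc(1-h)$, Jensen's inequality gives $\E(1-X_s)_+^\gamma\ge h^\gamma$. By \eqref{CS}, \eqref{box} and \eqref{tail},
\begin{equation}\label{below}
\Psi(1-h)\ge\tfrac12\kappa\tau^2\,(h^\gamma-e^{-1/\tau}).
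\end{equation}

Choose $h=e^{-1/(2\gamma\tau)}$ and an integer $n\ge\gamma'$. Let $\Delta^n$ be the $n$-th finite difference at the points $1-h,1,\dots,1+(n-1)h$. For small $\tau$, \eqref{above} and \eqref{below} give $|\Delta^n\Psi|\ge\frac13\kappa\tau^2h^\gamma$. The difference $\Delta^n$ of $2\sqrt{M_tx}$ is $O(h^n)$, and $\ell_t\le1$. Hence, for small $\tau$,
$$
\tfrac14\kappa\tau^2h^\gamma\le|\Delta^nV(t,\cdot,0)|\le Ch^{\gamma'}\|V(t,\cdot,0)\|_{C^{\gamma'}(I)},
$$
and the claim follows. \qed

For $\gamma>1$ the theorem rules out a locally uniform gain, which is the form the gain takes in \cite{FGG}. It does not assert a singularity at a fixed date. For $\gamma=1$ we now obtain one on an open set of dates and prices.

\subsection{Sharpness of the logarithmic modulus}

\begin{Theorem}\label{th:kink}
Consider the market of Proposition \ref{pr:market}, with
$$
U_1(t,x)=(1-t)_+\min(x,1),\qquad U_2(x)=2\sqrt x .
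$$
There are $\tau_0,C>0$ such that the following holds whenever $\tau=1-t\in(0,\tau_0]$ and $|z|\le1$.
\begin{enumerate}
\item For $0<h\le e^{-1/(2\tau)}$,
$$
\frac{\kappa\tau}{8\log(1/h)}\ \le\ V_x(t,1-h,z)-V_x(t,1,z)\ \le\ \frac{C}{\log(1/h)}.
$$
In particular $V_x(t,\cdot,z)$ satisfies no H\"older condition at $x=1$.
\item Every optimal wealth process starting from $x=1$ is constant on $[t,\rho_2\wedge1]$.
\end{enumerate}
\end{Theorem}

\proof Differentiability and the upper bound come from Theorem \ref{th:log}. We take $\tau_0\le\min(\tau_1,\eta/4)$; one more restriction is imposed in part 3. Let $X$ be optimal for some $x>0$, and put
$$
y=v'(x),\qquad A_s=y-\int_t^s(1-r)\,\ell_r\one_{\{X_r<1\}}\,dr,\qquad t\le s\le1 .
$$
After multiplication by $\ell_t$, \eqref{foc+} reads $\sqrt{M_T/X_T}\le A_1$. So $A_1>0$, and conditioning on $\Fc_1$ gives
\begin{equation}\label{X1}
X_1\ge M_1/A_1^2 .
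\end{equation}

\smallskip
\textbf{1.} \emph{We have $v'(1)\le1$.} It suffices to exclude that $x>1$ and $y\ge1$. Suppose both hold, and let $\sigma$ be the minimum of $\rho_5$, of $1$, and of the first time at which $X=1$. Given a stopping time $\varsigma\le\sigma$ and $E\in\Fc_\varsigma$, apply \eqref{focD} to
$$
D_s=\E[X_\varsigma\one_E\,|\,\Fc_{s\wedge\varsigma}]+\one_E(X_s-X_{s\wedge\varsigma}),
$$
which lies between $0$ and $X$. The running term vanishes before $\varsigma$, because $X>1$ there. Using \eqref{box} we get
\begin{align*}
\E[X_\varsigma\one_E]&\le\E\Big[\one_E\Big(\int_\varsigma^1\ell_s\,ds+\sqrt{M_TX_T}\Big)\Big]\\
&\le\E\Big[\one_E\big(1-\varsigma+\sqrt{M_\varsigma X_\varsigma}\big)\Big].
\end{align*}
Since $E$ is arbitrary and $X_\varsigma\ge1$,
$$
\sqrt{X_\varsigma}\le1-\varsigma+\sqrt{m(\varsigma,\xi_\varsigma)} .
$$
In particular $X$ is bounded on $[t,\sigma]$, so $x=\E X_\sigma$. If $\sigma=1$, the inequality gives $X_\sigma\le1$. If $\sigma=\rho_5$ it does too, because $m(\cdot,\pm5)\le1-\eta/2$ and $\tau\le\eta/4$. Otherwise $X_\sigma=1$. Hence $x\le1$, a contradiction.

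\smallskip
\textbf{2.} \emph{A barrier.} Let $\psi$ be smooth and nonincreasing, with $\psi(d)=-d$ for $d\ge-\frac12$ and $\psi(d)=1$ for $d\le-\frac32$. With $\lambda=\sup|\psi''|$ we have $\psi''\ge-2\lambda\psi$ on $(-\infty,0]$. Put $H=2(\lambda+12)e^\lambda/\kappa$ and $a(s)=\kappa e^{\lambda(s-1)}$. For $s\in[0,1]$, $u\in\R$ and $n\in(0,1]$ define
$$
F(s,u,n)=a(s)\,n^2\psi(d)-d_+^5,\qquad d=|u|-2-H\sqrt n .
$$
This function is $C^1$ in $(s,n)$ and $C^2$ in $u$, since it does not depend on $u$ near $u=0$. Where $d<0$,
\begin{equation}\label{b1}
F\ge0,\qquad F_s+\tfrac12F_{uu}\ge0,\qquad F_n\ge0 .
\end{equation}
Where $d\ge0$ we have $F=-an^2d-d^5\le0$. Writing $r=\max(d,\sqrt n)$, we get there
\begin{align}
F_s+\tfrac12F_{uu}+F_n&=\frac{H(an^2+5d^4)}{2\sqrt n}-\lambda an^2d-2a\,n\,d-10d^3\nonumber\\
&\ge\big(\tfrac12H\kappa e^{-\lambda}-\lambda-12\big)r^3=0 .\label{b2}
\end{align}

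\smallskip
\textbf{3.} \emph{Comparison.} We require also that $H\sqrt{2\tau_0}\le1$. We claim that, for every $t'\in[t,1)$,
\begin{equation}\label{claim}
X_{t'}\ge1\quad\text{a.s.\ on }G=\{t'\le\rho_2,\ A_{t'}\le1\}.
\end{equation}
We work on $G$. Fix $\nu\in(0,\tau_0]$ and set, for $s\in[t',1]$,
$$
n_s=\int_{t'}^s\one_{\{X_r<1\}}\,dr,\qquad\Phi_s=1-3\nu+F(s,\xi_s,n_s+\nu).
$$

First, $X\ge\Phi$ at time $\rho_4\wedge1$. If $\rho_4<1$, then $d\ge1$ at time $\rho_4$, and so $\Phi_{\rho_4}<0$. If $\rho_4\ge1$, then $M_1=1$ by \eqref{box}, and
$$
A_1\le1-\kappa\int_{t'}^1(1-r)\one_{\{X_r<1\}}\,dr\le1-\tfrac12\kappa n_1^2 .
$$
In this case \eqref{X1} gives
$$
X_1\ge1+\kappa n_1^2\ge1-3\nu+\kappa(n_1+\nu)^2\ge\Phi_1 .
$$

Therefore $\sigma=\inf\{s\ge t':X_s\ge\Phi_s\}$ is at most $\rho_4\wedge1$. The drift of $\Phi$ is
$$
F_s+\tfrac12F_{uu}+F_n\one_{\{X<1\}} .
$$
Where $d<0$ it is nonnegative by \eqref{b1}. Before $\sigma$, where $d\ge0$, we have $X<\Phi<1$, so it is nonnegative by \eqref{b2}. Thus $\Phi$ is a bounded submartingale on $[t',\sigma]$, and
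$$
X_{t'}\ge\E[X_\sigma\,|\,\Fc_{t'}]\ge\E[\Phi_\sigma\,|\,\Fc_{t'}]\ge\Phi_{t'}\ge1-3\nu .
$$
Letting $\nu\downarrow0$ proves \eqref{claim}.

\smallskip
\textbf{4.} \emph{Conclusion.} Take $x=1-h$, $\eps=1/(4\log(1/h))\le\tau/2$ and $t'=t+\eps$. Suppose that $y\le1+\kappa\tau\eps/2$. On $\{\rho_2\ge t'\}$ the process $X$ must then reach $1$ by time $t'$. Indeed, if it stayed below $1$, we would have $A_{t'}\le y-\kappa\tau\eps/2\le1$, contradicting \eqref{claim}. The maximal inequality now gives
$$
1-h\ge\Q\Big(\max_{[t,t']}X\ge1\Big)\ge\Q(\rho_2\ge t')\ge1-2e^{-1/(2\eps)}=1-2h^2 .
$$
This is false, since $h<\frac12$. Hence
$$
v'(1-h)>1+\frac{\kappa\tau}{8\log(1/h)} .
$$
Together with part 1 this yields $v'(1)=1$. It also yields the lower bound in claim 1, because $V_x=v'/\ell_t$ and $\ell_t\le1$.

Finally, let $x=1$. Then $y=1$ and $A\le1$, so \eqref{claim} and continuity give $X\ge1$ on $[t,\rho_2\wedge1]$. A supermartingale that starts from $1$ and stays at or above $1$ is constant. This proves claim 2. \qed

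\subsection{The role of the hypotheses}

The first two claims below show that the singularity of Theorem \ref{th:kink} requires both the current utility and the random Sharpe ratio. They follow by known arguments, the first being that of \cite{BMZ}. The third shows that positivity of $\theta$ cannot replace the lower bound in Theorem \ref{th:log}.

\begin{Proposition}\label{pr:role}
\begin{enumerate}
\item[]
\item In the market of Proposition \ref{pr:market}, let $U_1=0$ and let $U_2$ satisfy Assumption \ref{as:u}. Then $V$ is $C^\infty$ in $x$, and each $x$-derivative is locally bounded on $[0,3)\times(0,\infty)\times\R$.
\item If $\theta\equiv1$ and the utilities are those of Theorem \ref{th:kink}, then $V(t,\cdot)$ is twice continuously differentiable on $(0,\infty)$ for $0<t<3$.
\item There is an everywhere positive $\vartheta\in C_b^\infty$ such that, for the utilities \eqref{util}, all $t<1$, all $z$ and all $\gamma'>\gamma$, the function $V(t,\cdot,z)$ is not of class $C^{\gamma'}$ near $1$. If $\gamma=1$, it is not differentiable at $1$.
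\end{enumerate}
\end{Proposition}

\proof \textbf{1.} Let $i(y)=\min\{x\ge0:\partial^+U_2(x)\le y\}$. This function is nonincreasing, with $i(0^+)=\infty$, $i(\infty)=0$ and $i(y)\le C(1+y^{-1/(1-p)})$. The payoff $i(e^u/L_T)$ maximizes $L_TU_2(x)-e^ux$ pointwise. It is therefore optimal for the initial wealth $x(u)=\E\,i(e^u/L_T)$, and $e^u$ is a supergradient of $V$ there.

Since $\vartheta=1$ on $[2,3]$, the function $x(\cdot)$ is the convolution of $u\mapsto\E\,i(e^u/L_{t\vee2})$ with a Gaussian density of variance $3-(t\vee2)$. The convolved function is nonincreasing. It grows at most exponentially and has limits $\infty$ and $0$ at the two ends, uniformly in $(t,z)$. So $x(\cdot)$ is smooth and, locally uniformly in $(t,u,z)$, its derivatives are bounded and $x'$ is negative and bounded away from zero. Inverting $x(\cdot)$ gives the claim.

\smallskip
\textbf{2.} Approximate $\min(x,1)$ uniformly by smooth concave functions $\phi_n$ with $\phi_n(0)=0$ and $0\le\phi_n'\le1$. The Legendre transforms $W^n$ of the corresponding value functions converge uniformly to the transform $W$ of $V$, and $1/y\le W^n\le C(1+1/y)$. By \cite[Theorem 4.5, Corollaries 4.6 and 5.5]{FGG}, $W^n_{yy}>0$ and
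$$
W^n_t+\tfrac12y^2W^n_{yy}+(1-t)_+\phi_n(-W^n_y)=0
$$
in the classical sense. Hence $q^n(t,u)=e^uW^n_{yy}(t,e^u)$ is a positive weak solution of
$$
q_t+\partial_u\big(\tfrac12q_u+\beta^nq\big)=0,\qquad\beta^n=\tfrac12-e^{-u}(1-t)_+\phi_n'(-W^n_y).
$$
The coefficients $\beta^n$ are locally bounded, uniformly in $n$. By convexity and the bounds on $W^n$, for each large $R$ the integral $\int_{-R}^Rq^n(t,u)\,du$ lies between positive constants independent of $n$ and $t$.

By the parabolic Harnack inequality and the interior H\"older estimate \cite{AS}, the $q^n$ are equicontinuous and uniformly bounded above and away from zero on compact subsets of $(0,3)\times\R$. Thus $W_{yy}$ exists and is continuous and positive. Legendre inversion gives the claim.

\smallskip
\textbf{3.} Take $w=\chi(t)w^0$, with $\chi$ smooth, zero on $[0,1]$ and positive on $(1,3]$. The argument used for $f^0$ gives $f_z\ge0$, strictly for $t<2$. Hence $\vartheta>0$ everywhere. With $M_t=1$ we have $M=1$ and $\ell\ge\inf f$ on $[t,1]$. The proofs of \eqref{above} and \eqref{below} now have no error terms. They give $\Psi=0$ on $[1,\infty)$ and $\Psi(1-h)\ge\frac12\tau^2h^\gamma\inf f$ for all $h\in(0,1)$. Both assertions follow. \qed

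\section{Application to random horizons}\label{sec:app}

Let $\Theta$ be a random time independent of $B$, with a bounded density $\varphi$ on $[0,T)$ and with $\P(\Theta\ge T)>0$. As in \cite{BEJM} and \cite[Section 6.1]{FGG}, maximizing $\E^\P[G(\Theta\wedge T,X_{\Theta\wedge T})]$ amounts to the problem of Section \ref{sec:model} with
$$
U_1(t,x)=\varphi(t)\,G(t,x),\qquad U_2(x)=\P(\Theta\ge T)\,G(T,x).
$$
Suppose that Assumptions \ref{as:m} and \ref{as:u} hold and that $G(T,\cdot)$ has infinite slope at zero. Then Theorem \ref{th:log} shows that the marginal value of wealth exists and has a logarithmic modulus, whatever the kinks of $G$.

Now take $T=3$, $\varphi(t)=(1-t)_+$, $G(t,x)=\min(x,1)$ for $t\le1$, and $G(3,x)=4\sqrt x$. With probability $\frac12$ this agent must exit early and cover as much as possible of a unit liability. Otherwise the agent has a power utility at the final date. The resulting $U_1$ and $U_2$ are those of Theorem \ref{th:kink}. In the market of Proposition \ref{pr:market} the value function is therefore not a classical solution of \eqref{HJB}, and verification theorems that require a classical solution cannot be applied to it.

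\end{document}
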